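\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,array}
\usepackage[hidelinks]{hyperref}

\newcommand{\SLCP}{\mathrm{SLCP}}
\newcommand{\Sset}{\mathbb S}
\newcommand{\Zset}{\mathbb Z}
\newcommand{\Tor}{\mathbb T}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Inf}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\dbn}[2]{[\![#1,#2]\!]}
\newcolumntype{Q}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\title{On Prescribed Autocorrelations and Ground States of LABS on Sparse Random Lag Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LABS on Sparse Random Lag Sets}
\institute{}
\maketitle

\begin{abstract}
Complete-lag selection minimizes the autocorrelation energy of a binary sequence of length $N$ over a given set of lags. Suppose that each lag is active independently with probability at most $(\log N)^{-120}$. We prove that, with probability tending to one, the active correlations can take any values $t_k$ that satisfy the classical congruences modulo $2$ and $4$ and the bound $|t_k|\le\sqrt{N-k}\,\log N$. A lag set with this property has at most $(2+o(1))N/\log_2N$ elements, so the range is optimal up to a power of $\log N$. For these random sets and all their subsets, we obtain the exact ground-state energy and show that a parity test decides selected-lag complementary-pair feasibility. For an arbitrary set of $m$ lags, the same test is correct once the length exceeds a constant times $m^9$. Zero-energy feasibility is therefore fixed-parameter tractable in $m$. Its unrestricted worst-case complexity is not settled here.
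\keywords{Low autocorrelation binary sequences \and Complementary pairs \and Barker condition \and Random instances \and Parameterized complexity}
\end{abstract}

\section{Introduction}\label{sec:intro}

A sequence $s\in\{-1,+1\}^N$ has $N-1$ aperiodic autocorrelations $C_k(s)$, and the Low Autocorrelation Binary Sequences (LABS) problem minimizes the sum of their squares \cite{Bernasconi}. In complete-lag selection, studied by Cruz-Santos \cite{CruzSantos}, the input names a set $A$ of lags. Only these correlations enter the energy, each with all of its terms. That work decides zero-energy feasibility for odd $N$. It reduces the even case to the selected-lag complementary-pair feasibility problem ($\SLCP$), which it leaves open.

Behind this problem lies a question about the correlations themselves. They satisfy
\begin{equation}\label{eq:classical}
C_k(s)\equiv N-k\pmod 2,\qquad C_k(s)+C_{N-k}(s)\equiv N\pmod 4.
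\end{equation}
Statistical treatments of LABS, beginning with Golay's ergodicity postulate \cite{Golay1982}, model them as independent random variables. Such a model cannot describe all lags at once, because it allows far more correlation vectors than there are sequences. For how many lags are the congruences (\ref{eq:classical}) the only obstacle to prescribing correlations of typical size exactly? We show that, for random lag sets, the answer is $N$ up to a power of $\log N$.

\subsection{Related work}

The congruences (\ref{eq:classical}) were used by Turyn and Storer \cite{TurynStorer} to show that no sequence of odd length above $13$ satisfies the Barker condition $|C_k|\le1$ at every lag. A recent preprint treats the even lengths \cite{OpenAI}. Exact constructions use structured lag sets. Skew-symmetric sequences cancel all odd lags \cite{Golay1972}, and Z-complementary pairs cancel an interval of lags \cite{FanYuanTu,GuZhouWangFan}. Golay pairs cancel all lags, but their length has no prime factor congruent to $3$ modulo $4$ \cite{EKS}. Work on random sequences describes aggregate quantities, such as the peak sidelobe level \cite{Schmidt} and the energy \cite{KatzRamirez}.

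Another relevant subject is the solution of equations by Fourier analysis. Kuperberg, Lovett, and Peled treat large linear systems in Boolean variables \cite{KLP}. For quadratic systems, the results of Birch \cite{Birch} and Rydin Myerson \cite{RydinMyerson} concern integer variables in growing boxes. Barvinok and Rudelson give a criterion for real solvability that applies to $c\sqrt n$ random quadratic equations in $n$ variables \cite{BarvinokRudelson}. These arguments evaluate the main part of a Fourier integral. Our system has Boolean variables and nearly linearly many equations, and our proof needs only upper bounds on Fourier coefficients.

Several ingredients come from other areas. We use the restricted isometry theorem of Rudelson and Vershynin \cite{RudelsonVershynin,FoucartRauhut}. The rank notion in Section~\ref{sec:rank} is an information-theoretic relative of the analytic rank of Gowers and Wolf \cite{GowersWolf}. Lemma~\ref{lem:count} adapts an idea of Golovnev, Regev, and Weinstein \cite{GRW}, who count sparse low-rank matrices over a finite field by encoding each one through a small part of its support. Here the entries lie in $\mathbb R/\Zset$, and both the rank and the encoding are approximate.

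\subsection{Contributions and organization}

The main result is Theorem~\ref{thm:main}. Let each lag belong to $A$ independently with probability at most $(\log N)^{-120}$. With probability $1-O(1/\log N)$, every integer vector $(t_k)_{k\in A}$ that respects (\ref{eq:classical}) and has $|t_k|\le\sqrt{N-k}\,\log N$ is the correlation vector on $A$ of a binary sequence. The result is asymptotic, and the exponent has not been optimized.

This determines the ground-state energy for $A$ and all its subsets. In particular, when $N\not\equiv2\pmod4$, some sequence satisfies the Barker condition on all of $A$. It also decides $\SLCP$ on such random sets. A separate elementary construction, Theorem~\ref{thm:few}, decides $\SLCP$ on every sufficiently small lag set. Table~\ref{tab:results} lists the results.

\begin{table}[t]
\caption{Results for complete-lag selection. The random sets have density at most $(\log N)^{-120}$, and statements about them hold with probability $1-o(1)$.}
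\label{tab:results}
\centering\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}Q{0.24\textwidth}Q{0.28\textwidth}Q{0.42\textwidth}@{}}
\hline
Lag set & Question & Result\\
\hline
Random & Prescribed values of typical size & The congruences suffice (Theorem~\ref{thm:main}).\\
Subset of a random set & Ground-state energy & Closed formula (Corollary~\ref{cor:energy}).\\
Subset of a random set & $\SLCP$ & Parity test (Corollary~\ref{cor:slcp}).\\
Arbitrary, at most $cN^{1/9}$ lags & $\SLCP$ & Parity test (Theorem~\ref{thm:few}).\\
\hline
\end{tabular}
\end{table}

The proof splits a sequence into a symmetric and an antisymmetric part, whose correlations add. We show that the distribution of the correlations of each part is, after fixing residues, very close to a band-limited function. Two such distributions with substantial mass at nearby points must share a lattice point, and a shared point gives an exact solution. Lags close to $N$ have few terms, so the argument is applied scale by scale, from the ends of the sequence inward.

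Section~\ref{sec:prelim} gives the congruences, the splitting, and the random model. Section~\ref{sec:rank} proves the rank estimates, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:energy} treats ground states and zero-energy feasibility. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the notation $\Sset:=\{-1,+1\}$ and $\dbn{i}{j}:=\{r\in\Zset:i\le r\le j\}$ of \cite{CruzSantos}. For $x\in\mathbb R^N$ and $A\subseteq\dbn{1}{N-1}$, put
\[
C_k(x):=\sum_{i=1}^{N-k}x_ix_{i+k},\qquad C(x):=(C_k(x))_{k\in A},\qquad E_A(x):=\sum_{k\in A}C_k(x)^2.
\]
For $R\subseteq\dbn{1}{h-1}$, the problem $\SLCP(h,R)$ asks for $u,v\in\Sset^h$ with $C_r(u)+C_r(v)=0$ for all $r\in R$. Interleaving $u$ and $v$ identifies it with zero-energy feasibility for $N=2h$ and $A=\{2r:r\in R\}$.

Throughout, $L:=\log N$ is the natural logarithm and $N$ is sufficiently large. Implied constants and constants $c>0$ are absolute. Intervals of lags or positions consist of integers. We write $e(a):=\exp(2\pi\mathrm i a)$ and $\Tor:=\mathbb R/\Zset$. The Euclidean norm of a real vector is $|a|$, and $\|\theta\|$ is the Euclidean distance from $\theta$ to the integer lattice. A vector indexed by $A$ is extended by zero to the other lags.

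\subsection{Congruences}

Put $d(k):=\min(k,N-k)$. The \emph{reflection pattern} of $s\in\Sset^N$ is $w_i:=s_is_{N+1-i}$. It is determined by the signs $w_i$ with $i\le N/2$, which can be arbitrary.

\begin{lemma}[Classical congruence]\label{lem:cong}
For $s\in\Sset^N$ and $k\in\dbn{1}{N-1}$,
\[
C_k(s)\equiv N-k-1+w_1\cdots w_{d(k)}\pmod 4.
\]
\end{lemma}
\begin{proof}
The product of the $N-k$ terms of $C_k(s)$ is $w_1\cdots w_{d(k)}$. A sum of $M$ signs with product $\tau$ is congruent to $M-1+\tau$ modulo $4$.
\qed
\end{proof}

\begin{definition}[Admissible target]
A vector $t\in\Zset^A$ is \emph{admissible} if $t_k\equiv N-k\pmod 2$ for every $k\in A$, and $t_k+t_{N-k}\equiv N\pmod4$ whenever $k,N-k\in A$.
\end{definition}

Equivalently, there are signs $\tau_d$, indexed by $\mathcal D:=\{d(k):k\in A\}$, with
\begin{equation}\label{eq:tau}
t_k\equiv N-k-1+\tau_{d(k)}\pmod4\qquad(k\in A).
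\end{equation}

\subsection{Reflection splitting}

Fix a reflection pattern $w$. For $\varepsilon\in\Sset$, let $P^\varepsilon:=\{i:w_i=\varepsilon\}$. Let $X^\varepsilon$ be the set of $x\in\{0,\pm1\}^N$ with support $P^\varepsilon$ and $x_{N+1-i}=\varepsilon x_i$. If $N$ is odd, the central position lies in $P^+$, and we fix its entry to be $+1$. The \emph{free signs} of $x$ are the $x_i$ with $i\in P^\varepsilon$ and $i\le N/2$. The next identity is the standard cancellation behind skew-symmetric sequences.

\begin{lemma}[Splitting]\label{lem:split}
If $x\in X^+$ and $x'\in X^-$, then $s=x+x'$ belongs to $\Sset^N$, has pattern $w$, and satisfies $C_k(s)=C_k(x)+C_k(x')$.
\end{lemma}
\begin{proof}
The supports are complementary. The substitution $i\mapsto N+1-k-i$ turns $\sum_ix_ix'_{i+k}$ into $-\sum_ix'_ix_{i+k}$, so the cross terms cancel.
\qed
\end{proof}

Reflection pairs up equal terms of $C_k(x)$ and fixes at most one term, which is constant. Hence, on $X^\varepsilon$,
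\begin{equation}\label{eq:form}
C_k(x)=2\sum_{i<j\le N/2}\bigl(\one[j-i=k]+\varepsilon\one[i+j=N+1-k]\bigr)x_ix_j+\text{const},
\end{equation}
with the extra linear term $2x_{(N+1)/2-k}$ when $N$ is odd, $\varepsilon=+1$, and $k<N/2$.

We record two consequences. First, reversing the free sign $x_i$ changes $C_k(x)$ by $4\deg_k(i)$ modulo $8$, where
\[
\deg_k(i):=\bigl|\{j\in P^\varepsilon: j\le\tfrac{N+1}2,\ j\ne i,\ k\in\{|j-i|,\,N+1-i-j\}\}\bigr|.
\]
Thus $C_k$ is constant modulo $4$ on $X^\varepsilon$, and its class modulo $8$ is an $\Ftwo$-affine function of the free signs. Second, write the free signs as $x_i=1-2y_i$ with $y_i\in\{0,1\}$. For $\theta\in\mathbb R^A$, the quadratic part of $\theta\cdot C(x)/8$ is $\sum_{i<j}\Theta_{ij}y_iy_j$, where
\begin{equation}\label{eq:Theta}
\Theta_{ij}:=\theta_{|j-i|}+\varepsilon\,\theta_{N+1-i-j}.
\end{equation}
We write $\Theta_{I,J}$ for the submatrix with rows $I$ and columns $J$, read modulo $1$.

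The \emph{truncation} $x^{[\ell]}$ keeps the first $\ell$ and last $\ell$ entries of $x$ and replaces the others by zero. The quadratic part of $\theta\cdot C(x^{[\ell]})/8$ is obtained by restricting to $i,j\le\ell$. If $N-k\le\ell$, then $C_k(x)=C_k(x^{[\ell]})$.

\subsection{Random lag sets}

Until the end of Section~\ref{sec:main}, each lag belongs to $A$ independently with probability at most $L^{-120}$. The probabilities need not be equal. Let $\nu_*$ be the largest integer with $128^{-\nu_*}N\ge L^{60}$, and define
\[
\ell_\nu:=\lfloor128^{\nu-\nu_*}N\rfloor,\qquad A_\nu:=\{k\in A:N-k\le\ell_\nu\},\qquad B_\nu:=A_{\nu+1}\setminus A_\nu .
\]
Then $\nu_*\le L/4$, $128\ell_\nu\le\ell_{\nu+1}\le129\ell_\nu$ for $0\le\nu<\nu_*$, and $A_{\nu_*}=A$. Put $\ell'_\nu:=\min(\ell_{\nu+1},N/2)$.

Call $F\subseteq\Zset/N\Zset$ \emph{$q$-thin} if $\sum_{k\in F}|f(k)|^2\le qL^{-4}\sum_k|f(k)|^2$ for every $f$ with at most $NL^{-10}$ nonzero Fourier coefficients. Thinness is preserved by subsets, translations, and reflection, and the parameters add under unions. Sets of integers are read modulo $N$.

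We use the following form of the Rudelson--Vershynin theorem \cite[Theorem~12.31]{FoucartRauhut}. There is an absolute constant $K$ such that, if $m\ge Kr\log^4N$ and $k_1,\ldots,k_m$ are independent and uniform in $\Zset/N\Zset$, then with probability at least $1-1/N$,
\[
\sum_{a=1}^m|f(k_a)|^2\le\frac{3m}{2N}\sum_k|f(k)|^2
\]
for every $f$ with at most $r$ nonzero Fourier coefficients.

\begin{lemma}[Sparsity and thinness]\label{lem:sparse}
With probability $1-O(1/L)$, the set $A$ is $1$-thin and
\begin{equation}\label{eq:sparse}
\sum_{k\in A,\ d(k)>\ell}\frac1{d(k)-\ell}\le L^{-117}\qquad\text{for every }\ell\in\{0,\ell_0,\ldots,\ell_{\nu_*}\}.
\end{equation}
\end{lemma}
\begin{proof}
Each of the $O(L)$ sums has expectation $O(L^{-119})$, so Markov's inequality gives (\ref{eq:sparse}). By the theorem above, $m=\lfloor N/(2L^4)\rfloor$ uniform samples form a $1$-thin set with probability at least $1-1/N$. With probability $1-O(L^{-4})$ they take at least $m/2$ values, while a random subset of $\Zset/N\Zset$ of density $L^{-120}$ has at most $m/2$ elements. Both sets are uniform given their sizes, so the second can be coupled inside the first. Finally, $A$ can be coupled inside the second.
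\qed
\end{proof}

By (\ref{eq:sparse}), at most $DL^{-117}$ lags of $A$ satisfy $\ell<d(k)\le\ell+D$, for every $D>0$. In particular, $A_0=\varnothing$ and $|B_\nu|\le129\ell_\nu L^{-117}$.

\section{Information rank}\label{sec:rank}

\subsection{Basic inequalities}

Let $\Theta$ be any matrix over $\Tor$, with rows $I$ and columns $J$. Let $\eta\in\{0,\pm1\}^J$ have independent coordinates with $\Pr(\eta_j=1)=\Pr(\eta_j=-1)=1/8$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^I$. The \emph{information rank} $\Inf_\sigma(\Theta)$ is the mutual information between $\eta$ and $\Theta\eta+\sigma Z\bmod1$. We also put
\[
\Psi(\Theta):=\Ex\exp(-\|\Theta\eta\|^2).
\]
The quantity $\Psi$ will bound our exponential sums, while $\Inf_\sigma$ is easier to estimate from below.

\begin{lemma}[Rank calculus]\label{lem:calc}
The information rank has the following properties.
\begin{enumerate}
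\item It is invariant under negation and under permutations of rows or columns, and it does not increase on passing to a submatrix.
\item $\Inf_{\sqrt{\sigma^2+\sigma'^2}}(\Theta\pm\Theta')\le\Inf_\sigma(\Theta)+\Inf_{\sigma'}(\Theta')$.
\item $\Inf_1(\Theta)\le\sum_{i,j}\|\Theta_{ij}\|^2$.
\item If $|J|\le n\le N$, $1\le\lambda\le n$, and $\Psi(\Theta)\ge e^{-\lambda}$, then $\Inf_1(\Theta)=O(L\sqrt{\lambda n})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Triangular bound]\label{lem:tri}
Let $I,J\subset\Zset$ be finite and $b\in\Zset$. Let $U$ be a real matrix supported on $\{j-i>b\}$, with operator norm at most $1/4$. If $\Theta_{ij}\equiv U_{ij}\pmod1$ whenever $j-i>b$, then for $1\le\sigma\le3$,
\[
\Inf_\sigma(\Theta)\ge c\sum_{j-i\ge b}\|\Theta_{ij}\|^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:info}. For Toeplitz matrices, thinness can replace the operator-norm hypothesis.

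\begin{lemma}[Thin triangular bound]\label{lem:step}
Let $|J|\le n$ and $\Theta_{ij}=\theta_{j-i}$ whenever $j-i\ge b$. Let $G=\dbn{b+1}{b'}$ have fewer than $N$ elements and contain every difference $j-i>b$. Suppose that $\theta|_G$ has $4$-thin support and $\|\theta|_G\|\le10L^{-7}$. Then for $1\le\sigma\le2$,
\[
\sum_{j-i\ge b}\|\theta_{j-i}\|^2=O\bigl(\Inf_\sigma(\Theta)+nL^{-4}\|\theta|_G\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Let $a$ be the smallest real representative of $\theta|_G$, viewed as a function on $\Zset/N\Zset$, and put $\widehat a(\xi):=\sum_ka(k)e(k\xi/N)$. By Parseval's identity, at most $NL^{-10}$ frequencies satisfy $|\widehat a(\xi)|>L^5|a|$. Let $a''$ be the projection of $a$ on these frequencies, and put $a':=a-a''$. Both are real. Thinness gives $|a''|^2=\langle a,a''\rangle\le2L^{-2}|a||a''|$, so $|a''|\le2L^{-2}|a|$.

Define $U_{ij}:=a'(j-i)\one[j-i\in G]$, and define $U''$ from $a''$ in the same way. The Dirichlet kernel of an interval has mean absolute value $O(L)$ on every translate of the grid $N^{-1}\Zset/\Zset$. Therefore
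\[
\|U\|_{\rm op}\le\sup_\omega\Bigl|\sum_{k\in G}a'(k)e(k\omega)\Bigr|=O(L^6|a|)\le\tfrac14 .
\]
Also $\sum_{i,j}(U''_{ij})^2\le4nL^{-4}|a|^2$. Lemma~\ref{lem:calc} now gives $\Inf_{\sqrt{\sigma^2+1}}(\Theta-U'')\le\Inf_\sigma(\Theta)+4nL^{-4}|a|^2$. Apply Lemma~\ref{lem:tri} to $\Theta-U''$ and add $U''$ back.
\qed
\end{proof}

\subsection{Toeplitz matrices with random support}

In this subsection, $L^{10}\le n\le N/2$, and
\[
W:=\dbn{1-n}{n-1},\quad W^\circ:=[-n/2,n/2],\quad r:=\lfloor n/L^2\rfloor,\quad\rho:=L^{-8}.
\]
For $\theta\in\Tor^W$, let $T(\theta):=(\theta_{j-i})_{1\le i,j\le n}$. A linear recurrent sequence is determined by a short window. The next lemma is an approximate form of this fact.

\begin{lemma}[Propagation]\label{lem:prop}
Suppose that $\theta\in\Tor^W$ has $4$-thin support and $\Inf_2(T(\theta))\le4nL^{-22}$. If $\|\theta|_V\|\le4\rho$ on an interval $V\subseteq W^\circ$ of $2r$ integers, then $\|\theta|_{W^\circ}\|\le\rho/10$.
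\end{lemma}
\begin{proof}
For $|b|\le n/2+1$, consider a $2r\times2r$ block of $T(\theta)$ with $\theta_b$ on its main diagonal. Every lag in $\dbn{b}{b+r}$ occurs in it at least $r$ times. Lemma~\ref{lem:step} gives a number $\beta=O(L^{-20})$ such that
\[
\|\theta|_{\dbn{b+1}{b+2r-1}}\|\le10\rho\quad\Longrightarrow\quad\|\theta|_{\dbn{b}{b+r}}\|^2\le\beta .
\]
Apply this successively with $b=\min V-1,\min V-2,\ldots$. At each step, the interval in the hypothesis is covered by $V$ and at most two intervals already treated. The squared norm on it is at most $16\rho^2+2\beta\le100\rho^2$, so the process continues.

The treated intervals cover the lower half of $V$ and the part of $W^\circ$ below $V$. The same argument for $k\mapsto\theta_{-k}$ covers the rest. Thus $\|\theta|_{W^\circ}\|^2=O(L^2\beta)\le\rho^2/100$.
\qed
\end{proof}

\begin{lemma}[Random support]\label{lem:count}
Let $F\subseteq W$ contain each element independently with probability at most $1/20$. With probability at least $1-e^{-L^2/10}$, the following holds. If $F$ is $2$-thin, then every $\theta$ supported on $F$ with $\Inf_{\sqrt2}(T(\theta))\le2nL^{-22}$ satisfies $\|\theta|_{W^\circ}\|\le\rho$.
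\end{lemma}
\begin{proof}
Let $\mathcal C$ be the class of all $\theta\in\Tor^W$ with $2$-thin support, $\Inf_{\sqrt2}(T(\theta))\le2nL^{-22}$, and $\|\theta|_{W^\circ}\|>\rho$. This class does not depend on $F$.

\emph{Encoding.} Fix $Q:=\lfloor L^2/3\rfloor$ disjoint intervals of $2r$ integers in $W^\circ$. For $\theta\in\mathcal C$, choose a smallest set of coordinates whose deletion from $\theta|_{W^\circ}$ leaves norm at most $\rho$, and let $m\ge1$ be its size. One of the fixed intervals, say $V$, contains at most $m/Q$ of these coordinates. The \emph{sketch} of $\theta$ records $m$, $V$, these coordinates in $V$, and their values rounded to multiples of $1/N$. On $V$, the vector $\theta$ is within $2\rho$ of the recorded vector.

If $\theta$ and $\theta^*$ have the same sketch, Lemmas~\ref{lem:calc} and~\ref{lem:prop} give
\begin{equation}\label{eq:close}
\|(\theta-\theta^*)|_{W^\circ}\|\le\rho/10 .
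\end{equation}
If $m<Q$, the recorded vector is zero, and Lemma~\ref{lem:prop} applied to $\theta$ contradicts $\theta\in\mathcal C$. Hence $m\ge Q$. For each $m$, there are at most $Q(N^2+1)^{m/Q}\le Qe^{10m/L}$ sketches.

\emph{Probability of a sketch.} Fix one $\theta^*\in\mathcal C$ for each sketch that occurs. For $k\in W^\circ$, put $b_k:=\min(1,m\|\theta^*_k\|^2/\rho^2)$, and let $B:=\sum_kb_k$. Then $B\ge m$. This is clear if at least $m$ of the $b_k$ equal $1$. Otherwise, deleting the coordinates with $b_k=1$ leaves norm greater than $\rho$, by minimality of $m$, and the remaining $b_k$ sum to more than $m$.

If $F$ supports a member of $\mathcal C$ with this sketch, then (\ref{eq:close}) gives $\sum_{k\notin F}b_k\le m/100$. Hence $\sum_{k\in F}b_k\ge B/2$. By the exponential Markov inequality, this has probability at most $\exp((e-1)B/20-B/2)\le e^{-2m/5}$. Summing over sketches and over $m\ge Q$ proves the lemma.
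\qed
\end{proof}

\subsection{Toeplitz-plus-Hankel matrices}

We return to the matrix (\ref{eq:Theta}).

\begin{proposition}[Regular lag sets]\label{prop:regular}
With probability $1-O(1/L)$, the set $A$ satisfies the conclusions of Lemma~\ref{lem:sparse}, and the following statements hold for all $\varepsilon\in\Sset$ and $\theta\in\Tor^A$.
\begin{enumerate}
\item If $0\le\nu<\nu_*$ and $\|\theta|_{B_\nu}\|\ge1/5$, then $\Psi(\Theta_{I,J})\le\exp(-\ell_\nu L^{-51})$ for some disjoint $I,J\subseteq[1,\ell'_\nu]$.
\item If $\|\theta_k\|\ge1/5$ for some $k\le3N/4$, then $\Psi(\Theta_{I,J})\le\exp(-NL^{-51})$ for some disjoint $I,J\subseteq(N/10,N/2]$.
\end{enumerate}
We call such a set $A$ \emph{regular}.
\end{proposition}
\begin{proof}
\emph{Random events.} For an integer $g\in[\ell_0,0.9N]$, put $n:=\lfloor g/100\rfloor$ and $k_g:=N+1-g$. For $\delta\in\dbn{n}{n+\lfloor L\rfloor}$, let
\[
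F_{g,\delta}:=\{k\in W:k_g+k\in A\text{ or }k_g+k+2\delta\in A\}.
\]
Its elements are included independently because $2\delta\ge2n$, and it is $2$-thin when $A$ is $1$-thin. By a union bound, we may assume the conclusion of Lemma~\ref{lem:count} for all these sets. We may also assume that, for every $g$ and every lag $k$, some such $\delta$ has $k+2\delta\notin A$. This fails with probability at most $N^2L^{-120L}$. The rest of the proof is deterministic.

\emph{The Hankel part.} We claim that if $\Inf_1(\Theta_{I,J})\le gL^{-23}$ for all disjoint $I,J\subseteq[0.45g,0.55g]$, then
\begin{equation}\label{eq:hankel}
\sum_{|k-k_g|\le g/300}\|\theta_k\|^2\le2L\rho^2 .
\end{equation}
Let $I$ be the interval of $n$ positions ending at $\lfloor(g-1)/2\rfloor$, and let $J$ be the interval of $n$ positions starting at $\lceil(g+1)/2\rceil$. In the difference $\Theta_{I,J}-\Theta_{I-\delta,J-\delta}$, the Toeplitz part cancels. Up to sign and reversal of the columns, what remains is $T(\theta')$, where $\theta'_k:=\theta_{k_g+k}-\theta_{k_g+k+2\delta}$.

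This vector is supported on $F_{g,\delta}$, and $\Inf_{\sqrt2}(T(\theta'))\le2nL^{-22}$. Hence $\|\theta'|_{W^\circ}\|\le\rho$. For each $k$, some $\delta$ gives $\theta'_k=\theta_{k_g+k}$. Summing over $\delta$ proves (\ref{eq:hankel}).

\emph{The Toeplitz part.} We next claim that if $\Inf_1(\Theta_{I,J})\le NL^{-24}$ for all disjoint $I,J\subseteq(N/10,N/2]$, then
\begin{equation}\label{eq:toeplitz}
\sum_{k\le3N/4}\|\theta_k\|^2=O(L^2\rho^2).
\end{equation}
Using (\ref{eq:hankel}) for $O(1)$ values of $g\in[N/4,0.9N]$, we see that $\theta$ has squared norm $O(L\rho^2)$ on $[N/10,3N/4+1]$. Suppose that its squared norm on $[1,N/3]$ exceeds $2L^2\rho^2$. Let $b$ be the largest integer for which this remains true on $[b,N/3]$. Then the squared norm on $[b,N/10)$ is at least $L^2\rho^2$.

Each lag below $N/10$ occurs at least $N/5$ times as a difference in $(N/8,0.45N]$. Averaging over bipartitions of this interval gives a bipartition $I,J$ with
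\[
\sum_{i\in I,\ j\in J,\ j-i\ge b}\|\theta_{j-i}\|^2\ge NL^2\rho^2/20 .
\]
The Hankel part of $\Theta_{I,J}$ uses only lags in $[N/10,3N/4+1]$. By Lemma~\ref{lem:calc}, the Toeplitz part therefore has $\Inf_{\sqrt2}=O(NL\rho^2)$. Lemma~\ref{lem:step}, with $G=(b,N/3]$, bounds the displayed sum by $O(NL\rho^2)$. This contradiction proves (\ref{eq:toeplitz}).

\emph{Conclusion.} If the conclusion of statement 1 fails, Lemma~\ref{lem:calc}(4) gives $\Inf_1(\Theta_{I,J})\le\ell_\nu L^{-24}$ for all disjoint $I,J\subseteq[1,\ell'_\nu]$. The set $B_\nu$ is covered by $O(1)$ windows to which (\ref{eq:hankel}) applies, together with the range of (\ref{eq:toeplitz}) when $\nu=\nu_*-1$. Thus $\|\theta|_{B_\nu}\|=O(L\rho)<1/5$. Statement 2 follows in the same way from (\ref{eq:toeplitz}).
\qed
\end{proof}

\section{Prescribed correlations}\label{sec:main}

\subsection{Choice of the reflection pattern}

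\begin{lemma}[Good pattern]\label{lem:pattern}
Let $A$ be regular and $\tau\in\Sset^{\mathcal D}$. There is a reflection pattern with $w_1\cdots w_d=\tau_d$ for all $d\in\mathcal D$ such that, for each $\varepsilon\in\Sset$ and $0\le\nu<\nu_*$, a uniform $x\in X^\varepsilon$ has the following properties.
\begin{enumerate}
\item For every $\theta\in\mathbb R^A$ with $\|\theta|_{B_\nu}\|\ge1/4$,
\[
\bigl|\Ex\, e\bigl(\theta\cdot C(x^{[\ell_{\nu+1}]})/8\bigr)\bigr|\le\exp(-\ell_\nu L^{-52}).
\]
\item Given $x^{[\ell_\nu]}$, the vector $C(x)|_{B_\nu}$ is uniform modulo $8$ on the $2^{|B_\nu|}$ classes compatible with its constant value modulo $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $w_1,\ldots,w_{\lfloor N/2\rfloor}$ in order. For $i\notin\mathcal D$, choose $w_i$ uniformly, and for $i\in\mathcal D$, use the value forced by $\tau_i$. The law of the first $\ell$ signs has density at most $2^{\ell L^{-117}}$ relative to the uniform law. We show that all requirements hold with probability $1-o(1)$. Fix $\nu$ and $\varepsilon$, and write $\ell:=\ell_\nu$ and $P:=P^\varepsilon$.

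\emph{Fourier decay.} The entries $\Theta_{ij}$ with $i,j\le\ell'_\nu$ involve only lags with $d(k)\le2\ell_{\nu+1}$. There are $O(\ell L^{-117})$ such lags in $A$, and they include $B_\nu$. Take the grid of mesh $N^{-3}$ in these coordinates of $\Tor^A$. It has at most $\exp(\ell L^{-115})$ points.

For each grid point with $\|\theta|_{B_\nu}\|\ge1/5$, choose $I,J$ by Proposition~\ref{prop:regular}(1), and put
\[
\Phi_w(\theta):=\Ex_{y,y'}\exp\Bigl(-4\sum_{i\in I\cap P}\|(\Theta_{I,J}(y-y'))_i\|^2\Bigr).
\]
Here $y,y'$ are independent uniform $0/1$ vectors on $J\cap P$, extended by zero. For uniform $w$, the vector $y-y'$ has the law of $\eta$ and is independent of $I\cap P$. Since $(1+e^{-4a^2})/2\le e^{-a^2}$ for $|a|\le1/2$, the mean of $\Phi_w(\theta)$ is at most $\Psi(\Theta_{I,J})$. Markov's inequality and the density bound show that $\Phi_w\le\exp(-\ell L^{-51}/2)$ at all these grid points, except with probability $\exp(-\ell L^{-52})$.

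Now take any $\theta$ as in statement 1, and use the sets $I,J$ of a nearest grid point. Fix the free signs outside $I\cup J$. By (\ref{eq:Theta}), the character is the product of $e(y_I^{\mathsf T}\Theta_{I,J}y_J)$, a unimodular function of $y_I$, and a unimodular function of $y_J$. By Cauchy--Schwarz, the squared modulus of its mean is at most
\[
\Ex_{y,y'}\prod_{i\in I\cap P}\bigl|\cos\pi(\Theta_{I,J}(y-y'))_i\bigr|\le\Phi_w(\theta).
\]
Rounding $\theta$ to the grid changes the exponent in $\Phi_w$ by $O(1/N)$. Statement 1 follows.

\emph{Residues.} For statement 2, it suffices that the vectors $(\deg_k(i)\bmod2)_i$, for $k\in B_\nu$, are linearly independent on $P\cap(\ell,\ell'_\nu]$. For nonempty $S\subseteq B_\nu$, let $\mathcal E_S$ be the event that $\sum_{k\in S}\deg_k(i)$ is even for all these $i$.

Suppose first that $S$ contains a lag at most $3N/4$. Then $\nu=\nu_*-1$. Take $\theta:=\frac12\one_S$, and choose $I,J$ by Proposition~\ref{prop:regular}(2). Let $w$ be uniform and fix it outside $J$. The conditions for $i\in I\cap P$ form an affine system over $\Ftwo$ in the indicator vector of $J\cap P$, with matrix $2\Theta_{I\cap P,J}$. If its rank is $q$, the system holds with probability at most $2^{-q}$.

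The law of $\eta\bmod2$ has nonnegative Fourier coefficients, so $2^{-q}\le\Pr(\Theta_{I\cap P,J}\eta=0)$. Averaging over $I\cap P$ gives the bound $\Ex\,2^{-4\|\Theta_{I,J}\eta\|^2}\le\Psi(\Theta_{I,J})$. Allowing for the density of our law and for all choices of $S$, these events have total probability at most $4^{|A|}\exp(-NL^{-51})$.

Suppose next that every lag in $S$ exceeds $3N/4$, and write $N-\min S=\ell+D$. By (\ref{eq:sparse}), $D\ge L^{117}$, and at most $2^{DL^{-117}}$ sets $S$ have this value of $D$. For $1\le a\le D/2$, put $i_a:=\ell+D+1-a$. Then $i_a\in(\ell+D/2,\ell'_\nu]$, and
\[
\sum_{k\in S}\deg_k(i_a)=\one[a\in P]+\text{a function of }w_1,\ldots,w_{a-1}.
\]
For at least $D/3$ values of $a$, neither $a$ nor $i_a$ belongs to $\mathcal D$. Exposing $w$ in order shows that, for these $a$, the displayed parities and the indicators $\one[i_a\in P]$ are independent fair bits. Hence $\Pr(\mathcal E_S)\le(3/4)^{D/3}$. The sum of all the failure probabilities, over $S$, $\nu$, and $\varepsilon$, is $o(1)$.
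\qed
\end{proof}

\subsection{Intersection of band-limited distributions}

For a summable $f$ on $\Zset^m$, write $\widehat f(\theta):=\sum_zf(z)e(\theta\cdot z)$. The next lemma combines the sampling theorem with a standard estimate for subharmonic functions. Its constants do not depend on $m$.

\begin{lemma}[Intersection]\label{lem:meet}
Let $D\ge1$, and let $f,g:\Zset^m\to[0,1]$ each have total mass at most $1$. Suppose that $|\widehat f(\theta)|,|\widehat g(\theta)|\le e^{-20D}$ whenever $\|\theta\|\ge1/4$. If $f(a),g(b)\ge e^{-D}$ and $|a-b|\le D$, then $f(z)g(z)\ge e^{-36D}$ for some $z\in\Zset^m$.
\end{lemma}
\begin{proof}
The case $m=0$ is immediate. Otherwise define the entire function
\[
F(z):=\int_{|\theta|<1/4}\widehat f(\theta)e(-\theta\cdot z)\,d\theta ,
\]
and define $G$ from $g$ in the same way. On the lattice, $\|F-f\|_{\ell^2}\le e^{-20D}$ by Parseval's identity. On $\mathbb C^m$, $|F(z)|\le e^{\pi|\operatorname{Im}z|/2}$. The same bounds hold for $G$.

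The spectrum of $FG$ lies in the ball of radius $1/2$, hence in one period cube. Parseval's identity and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:sampling}
|F(z)G(z)|\le e^{\pi|\operatorname{Im}z|}\,\|FG\|_{\ell^2(\Zset^m)}\qquad(z\in\mathbb C^m).
\end{equation}

Restrict to $z=a+\zeta(b-a)$ with $|\zeta-1/2|\le3/2$. On this disc, $u:=5D/2-\log|F|$ and $v:=5D/2-\log|G|$ are nonnegative and superharmonic. Moreover, $u(0)$ and $v(1)$ are at most $7D/2+\log2\le4.2D$. The Poisson kernels at $0$ and $1$, relative to normalized arc length, are at least $1/2$. Hence the mean of $u+v$ on the boundary circle is at most $17D$.

At some boundary point we thus have $|FG|\ge e^{-12D}$, and (\ref{eq:sampling}) gives $\|FG\|_{\ell^2}\ge e^{-17D}$. It follows that $\|fg\|_{\ell^2}\ge e^{-17D}-2e^{-20D}\ge e^{-18D}$. Since $fg$ has total mass at most $1$, its maximum is at least $\|fg\|_{\ell^2}^2$.
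\qed
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Prescribed correlations]\label{thm:main}
Let $A\subseteq\dbn{1}{N-1}$ contain each lag independently with probability at most $(\log N)^{-120}$. With probability $1-O(1/\log N)$, the following holds. For every admissible $t\in\Zset^A$ with $|t_k|\le\sqrt{N-k}\,\log N$ for all $k\in A$, there exists $s\in\Sset^N$ such that $C_k(s)=t_k$ for all $k\in A$.
\end{theorem}
\begin{proof}
Assume that $A$ is regular. Given $t$, choose $\tau$ as in (\ref{eq:tau}) and $w$ as in Lemma~\ref{lem:pattern}. Lemmas~\ref{lem:cong} and~\ref{lem:split} give
\begin{equation}\label{eq:mod4}
C(x)+C(x')\equiv t\pmod4\qquad(x\in X^+,\ x'\in X^-).
\end{equation}
For $z\in\mathbb R^A$, define the seminorms
\[
|z|_\nu:=L^{57}\Bigl(\sum_{k\in A\setminus A_\nu}\frac{z_k^2}{(N-k)^2}\Bigr)^{1/2}.
\]
By (\ref{eq:sparse}), $|t|_\nu\le1$. Put $D_\nu:=\ell_\nu L^{-56}$.

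\emph{Inductive statement.} We prove that, for $0\le\nu\le\nu_*$, there are $z^+,z^-\in\Zset^{A_\nu}$ with $z^++z^-=t|_{A_\nu}$ such that, for each $\varepsilon$ and uniform $x\in X^\varepsilon$, the event
\[
\mathcal E^\varepsilon:=\bigl\{C(x)|_{A_\nu}=z^\varepsilon,\ \ |C(x^{[\ell_\nu]})|_\nu\le1+\nu/L\bigr\}
\]
has probability at least $e^{-D_\nu}$. This event depends only on $x^{[\ell_\nu]}$. For $\nu=\nu_*$, the statement and Lemma~\ref{lem:split} prove the theorem.

\emph{Exposing new signs.} Let $\ell<\ell'$, fix $x^{[\ell]}$, and put $\Delta:=C(x^{[\ell']})-C(x^{[\ell]})$. Then $\Delta_k$ is a signed sum of at most $N-k$ monomials in the newly exposed free signs. Each monomial, including the constant one, occurs at most four times. Hence $\Ex\Delta_k^2\le4(N-k)$, and $\Ex|\Delta|_\nu^2\le4L^{-3}$ by (\ref{eq:sparse}). Therefore
\begin{equation}\label{eq:expose}
\Pr\bigl(|\Delta|_\nu\le1/(2L)\bigm|x^{[\ell]}\bigr)\ge9/10 .
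\end{equation}
Taking $\ell=0$ and $\ell'=\ell_0$ proves the case $\nu=0$, since $A_0=\varnothing$.

Assume the statement for some $\nu<\nu_*$. Write $B:=B_\nu$, $D:=D_\nu$, and $\widetilde C:=C(x^{[\ell_{\nu+1}]})$, which agrees with $C(x)$ on $A_{\nu+1}$. Put $r_0:=1+(\nu+1/2)/L$ and $r_1:=1+(\nu+1)/L$. By (\ref{eq:expose}), the event $\mathcal G^\varepsilon:=\mathcal E^\varepsilon\cap\{|\widetilde C|_\nu\le r_0\}$ has conditional probability at least $9/10$ given $\mathcal E^\varepsilon$.

\emph{Matching residues.} By Lemma~\ref{lem:pattern}(2), the class of $\widetilde C|_B$ modulo $8$ is uniform given $\mathcal E^\varepsilon$. In at least four fifths of the $2^{|B|}$ classes, $\mathcal G^\varepsilon$ thus has conditional probability at least $1/2$. By (\ref{eq:mod4}), subtraction from $t|_B$ is a bijection between the classes for the two values of $\varepsilon$. Hence there are $b^+,b^-\in\Zset^B$ with $b^++b^-=t|_B$ whose classes both have this property.

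The vector $\widetilde C|_B$ takes at most $(2N)^{|B|}=e^{o(D)}$ values. So there are $a^+,a^-\in\Zset^B$ with
\begin{equation}\label{eq:popular}
\Pr\bigl(\mathcal G^\varepsilon\text{ and }\widetilde C|_B=b^\varepsilon+8\varepsilon a^\varepsilon\bigr)\ge e^{-2D}.
\end{equation}
The three vectors $b^++8a^+$, $b^--8a^-$, and $t|_B$ have Euclidean norm at most $2\ell_{\nu+1}L^{-57}$. It follows that $|a^+-a^-|\le D$.

\emph{A cutoff for the remaining lags.} We must preserve the bound on the later correlations without losing Fourier decay. For this we use the usual amplification polynomial. Let $M:=\lceil L^3D\rceil$ and $p(x):=\exp(-|\widetilde C|_{\nu+1}^2)$. Let $\xi$ be the midpoint of $e^{-r_0^2}$ and $e^{-r_1^2}$, and define
\[
\gamma(x):=\sum_{\xi M\le j\le M}\binom Mjp(x)^j(1-p(x))^{M-j}\in[0,1].
\]
The two endpoints differ by at least $c/L$. By Hoeffding's inequality, $\gamma\ge1/2$ on $\mathcal G^\varepsilon$, while $\gamma\le e^{-cLD}\le e^{-109D}$ whenever $|\widetilde C|_{\nu+1}>r_1$.

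As a polynomial in $p$, the function $\gamma$ has coefficients of total absolute value at most $3^M$. Each power of $p$ is a Gaussian function of $\widetilde C$. It is therefore an average of characters $e(\theta\cdot\widetilde C/8)$ with $\theta$ supported on $A\setminus A_{\nu+1}$.

\emph{Intersection.} For $a\in\Zset^B$, define
\[
f^\varepsilon(a):=\Ex\Bigl[\gamma(x)\,\one[\widetilde C|_{A_\nu}=z^\varepsilon]\,\one[\widetilde C|_B=b^\varepsilon+8\varepsilon a]\Bigr].
\]
By (\ref{eq:popular}), $f^\varepsilon(a^\varepsilon)\ge e^{-3D}$. In $\widehat{f^\varepsilon}(\omega)$, the last indicator is replaced by
\[
e\bigl(\varepsilon\omega\cdot(\widetilde C|_B-b^\varepsilon)/8\bigr)\,\one[\widetilde C|_B\equiv b^\varepsilon\bmod 8].
\]
Expand both indicators as averages of characters, and expand $\gamma$ as above. This writes $\widehat{f^\varepsilon}(\omega)$ as a combination, of total weight at most $3^M$, of means $\Ex\,e(\theta\cdot\widetilde C/8)$ with $\theta|_B\equiv\varepsilon\omega\pmod1$. For $\|\omega\|\ge1/4$, Lemma~\ref{lem:pattern}(1) gives
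\[
|\widehat{f^\varepsilon}(\omega)|\le3^Me^{-L^4D}\le e^{-60D}.
\]
Lemma~\ref{lem:meet}, with parameter $3D$, now gives one $a$ with $f^+(a),f^-(a)\ge e^{-108D}$.

Extend $z^\varepsilon$ to $A_{\nu+1}$ by the values $b^\varepsilon+8\varepsilon a$ on $B$. The two extensions add up to $t|_{A_{\nu+1}}$. Sequences with $|\widetilde C|_{\nu+1}>r_1$ contribute at most $e^{-109D}$ to $f^\varepsilon(a)$. The new events therefore have probability at least $e^{-108D}-e^{-109D}\ge e^{-128D}\ge e^{-D_{\nu+1}}$. This completes the induction.
\qed
\end{proof}

\begin{proposition}[Counting limit]
Any lag set with the property in Theorem~\ref{thm:main} has at most $(2+o(1))N/\log_2N$ elements.
\end{proposition}
\begin{proof}
Fix the signs in (\ref{eq:tau}). Every lag has at least one permitted value, and every lag with $N-k\ge N/L^2$ has at least $N^{1/2-o(1)}$. Distinct targets require distinct sequences, so $(|A|-N/L^2)(1/2-o(1))\log_2N\le N$.
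\qed
\end{proof}

\section{Ground states and zero-energy feasibility}\label{sec:energy}

\subsection{Random lag sets}

If $N\equiv2\pmod4$, let $\chi(A)$ be the number of unordered pairs $\{k,N-k\}\subseteq A$ of even lags. For other $N$, put $\chi(A):=0$.

\begin{corollary}[Ground-state energy]\label{cor:energy}
Let $A$ be random as in Theorem~\ref{thm:main}. With probability $1-O(1/\log N)$, every $A'\subseteq A$ satisfies
\[
\min_{s\in\Sset^N}E_{A'}(s)=\bigl|\{k\in A':N-k\text{ is odd}\}\bigr|+4\chi(A').
\]
In particular, if $N\not\equiv2\pmod4$, then some $s\in\Sset^N$ has $|C_k(s)|\le1$ for all $k\in A$.
\end{corollary}
\begin{proof}
The lower bound follows from (\ref{eq:classical}). For the upper bound, assign admissible values to each pair $\{k,N-k\}$. If $N$ is odd, use $0$ and the sign congruent to $N$ modulo $4$. If $N\equiv0\pmod4$, use $(0,0)$ on even lags and $(1,-1)$ on odd lags. If $N\equiv2\pmod4$, use $(1,1)$ on odd lags and $(0,2)$ on even lags, placing the $2$ outside $A'$ when possible. Apply Theorem~\ref{thm:main} to these values on $A$.
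\qed
\end{proof}

We say that $(h,R)$ \emph{passes the parity test} if $h$ is even or $R$ contains no pair $\{r,h-r\}$. By (\ref{eq:classical}), every feasible instance of $\SLCP$ passes this test.

\begin{corollary}[Random $\SLCP$]\label{cor:slcp}
Let $R\subseteq\dbn{1}{h-1}$ contain each lag independently with probability at most $(\log2h)^{-120}$. With probability $1-O(1/\log h)$, for every $R'\subseteq R$, the instance $\SLCP(h,R')$ is feasible if and only if it passes the parity test.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:energy} with $N=2h$ and $A=\{2r:r\in R\}$.
\qed
\end{proof}

For odd $h$, a random set of nearly linear size will usually fail the test. The corollary then shows that deleting one lag from each offending pair, in any way, makes the instance feasible.

\subsection{Arbitrary lag sets}

\begin{theorem}[Few lags]\label{thm:few}
There is an absolute constant $K$ such that, whenever $h\ge K|R|^9$, the instance $\SLCP(h,R)$ is feasible if and only if it passes the parity test.
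\end{theorem}
\begin{proof}
Assume that the test is passed and that $m:=|R|\ge1$. Write $c_r:=C_r(u)+C_r(v)$ and $g:=\lfloor h/(10m)\rfloor$. Choose $\ell\in\{g,2g,\ldots,(2m+1)g\}$ such that $\ell\notin R$ and no $r\in R$ has $\ell<h-r\le\ell+g$. This is possible because each lag excludes at most two candidates. Note that $\ell+g\le0.4h$. Call $r\in R$ \emph{outer} if $h-r\le\ell$, and \emph{inner} otherwise.

\emph{The ends.} Set $v_i=u_i$ for $i\le\ell$. Let $T:=R\cap\dbn{1}{\ell}$ if $h$ is odd, and $T:=\varnothing$ otherwise. For each maximal interval $\dbn{\alpha}{\beta}$ of $T$, fix
\[
u_{h+1-\alpha}=v_{h+1-\alpha}=1,\qquad u_{h-\beta}=v_{h-\beta}=-1 .
\]
At all other positions $i>h-\ell$, set $v_i=-u_i$. If $r=h-j$ is outer, then $j\notin T$ by the parity test. Therefore $c_r=2\sum(u_{j+1-\alpha}-u_{j-\beta})$, summed over the maximal intervals with $\beta<j$. Fix the at most $2m^2$ entries occurring in these sums to be $+1$. Every outer correlation is now zero.

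Let $\pi_j$ be the product of the first $j$ and last $j$ entries of both sequences. By Lemma~\ref{lem:cong},
\begin{equation}\label{eq:pairparity}
c_r\equiv0\pmod4\quad\text{iff}\quad\pi_{\min(r,h-r)}=(-1)^{h-r}.
\end{equation}
For $j\le\ell$, we have $\pi_j=(-1)^j$ outside $T$ and $\pi_j=-(-1)^j$ on $T$. Thus $4$ divides $c_r$ for every $r\in R$ with $\min(r,h-r)\le\ell$.

\emph{Switches.} A switch for an inner lag $r$ is placed at a position $p\notin R$ with $\ell<p<\ell+g$. It occupies $p$, $p+1$, and those positions $p\pm r'$ and $p+1\pm r'$, $r'\in R$, that lie in $\dbn{1}{h}$. Set $(u_p,u_{p+1})=(\delta,-\delta)$ with $\delta\in\Sset$. At the other occupied positions, fix $u_i=1$ for $i\le p+r$ and $u_i=-1$ for $i>p+r$.

For $r'\ge2$ in $R$, the terms of $c_{r'}$ containing $u_p$ or $u_{p+1}$ sum to
\[
\delta(u_{p+r'}-u_{p+1+r'})+\delta(u_{p-r'}-u_{p+1-r'})=2\delta\one[r'=r].
\]
Here each bracket has both or neither of its entries in range, because $p,h-p\notin R$. For $r'=1$, the corresponding sum is $-1+2\delta\one[r=1]$. Reversing $\delta$ therefore changes $c_r$ by $-4\delta$ and changes no other active correlation.

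Put $S:=\lceil K_1\sqrt{mh}\rceil$, with $K_1$ chosen below. For every inner lag, place $S$ switches with each value of $\delta$, disjoint from one another and from the positions already fixed. In total, $P=O(m^2S)$ positions are fixed. Each excludes at most $4m+2$ values of $p$. Greedy placement succeeds because $mP/g=O(K_1\sqrt{m^9/h})$ is small when $K$ is large.

\emph{Centering.} Choose all remaining entries independently and uniformly, subject to the relations at the ends. Only products of two fixed entries contribute to $\Ex c_r$, so this mean is an integer of absolute value at most $2P$. A relation $v_p=\pm v_{p+r}$, with $\ell<p<\ell+g$ and both positions previously unused, changes $\Ex c_r$ by $\pm1$ and changes no other mean. At most $2mP$ such relations make all inner means zero, and they can again be placed greedily.

Each independent sign now occurs in at most three entries, so $c_r$ has variance $O(h)$. By Chebyshev's inequality, some outcome has $|c_r|=O(\sqrt{mh})$ for all $r\in R$, with a constant independent of $K_1$.

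\emph{Exact correction.} Visit the numbers $j=\min(r,h-r)>\ell$ in increasing order, and reverse $v_j$ when (\ref{eq:pairparity}) requires it. The parity test ensures that the requirements are consistent. This changes each inner correlation by at most $4m$ and leaves the outer ones at zero. Every inner $c_r$ is now a multiple of $4$, of absolute value at most $4S$ if $K_1$ is large. Reversing $|c_r|/4$ suitable switches makes it zero.
\qed
\end{proof}

\begin{corollary}[Fixed-parameter tractability]
Zero-energy feasibility for complete-lag selection with $m$ active lags is decidable in time $2^{O(m^9)}+N^{O(1)}$.
\end{corollary}
\begin{proof}
By \cite{CruzSantos}, an instance of odd length is feasible exactly when all active lags are odd, and an instance of even length with an active odd lag is infeasible. Every other instance is an instance of $\SLCP$. Use the parity test if $h\ge Km^9$, and exhaustive search otherwise.
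\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

On a random lag set of density at most $(\log N)^{-120}$, the classical congruences are, with high probability, the only restrictions on autocorrelations of typical size. The optimum of complete-lag selection and the answer to $\SLCP$ can then be read from the lag set. For arbitrary lag sets, zero-energy feasibility is fixed-parameter tractable in the number of lags.

Theorem~\ref{thm:main} is an existence result and gives no efficient method for finding the sequence. Its density bound differs from the counting limit by a power of $\log N$. The worst-case complexity of $\SLCP$ also remains open. The parity test does not decide all instances, since it accepts $h=6$ with every lag active although no Golay pair of length $6$ exists. A natural next question is whether it decides every instance with $|R|\le h^{1-\delta}$, for fixed $\delta>0$ and large $h$.

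\appendix
\section*{Appendix}
\section{Information inequalities}\label{app:info}

We write $\mathsf I$ for mutual information, $\mathsf H$ for entropy, and $Y:=\Theta\eta+\sigma Z\bmod1$. The bounded differences inequality, the tensorization of variance, and the Gaussian Poincar\'e inequality can be found in \cite{BLM}.

\begin{proof}[Lemma~\ref{lem:calc}]
The invariances are immediate. Deleting rows is data processing. Deleting columns amounts to conditioning on the corresponding independent coordinates of $\eta$, so the chain rule completes the proof of statement 1.

Let $Y,Y'$ be the outputs for $\Theta,\Theta'$ with independent noise. They are conditionally independent given $\eta$. Hence $\mathsf I(\eta;Y\pm Y')\le\mathsf I(\eta;Y,Y')\le\mathsf I(\eta;Y)+\mathsf I(\eta;Y')$, which is statement 2.

Mutual information is at most the mean relative entropy of the conditional output law with respect to any fixed law. The relative entropy of $a+Z\bmod1$ with respect to $Z\bmod1$ is at most $\|a\|^2/2$. Thus $\Inf_1(\Theta)\le\Ex\|\Theta\eta\|^2/2$. Using the smallest real representatives of the entries gives statement 3.

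For statement 4, the set $G:=\{\eta:\|\Theta\eta\|^2\le2\lambda\}$ has probability at least $e^{-\lambda}-e^{-2\lambda}\ge e^{-2\lambda}$. By the bounded differences inequality, the mean Hamming distance from $\eta$ to $G$ is at most $\sqrt{\lambda n}$. Let $\eta^*$ be a nearest point of $G$, chosen by a fixed rule, and put $\zeta:=\eta-\eta^*$. Listing the nonzero entries of $\zeta$ gives $\mathsf H(\zeta)\le\log(n+1)+\sqrt{\lambda n}\log(4n)$. Given $\zeta$, the output with $\sigma=1$ is a known translate of $\Theta\eta^*+Z$, so $\mathsf I(\eta;Y\mid\zeta)\le\lambda$. Finally, $\mathsf I(\eta;Y)\le\mathsf H(\zeta)+\mathsf I(\eta;Y\mid\zeta)$.
\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:tri}]
By the chain rule, $\Inf_\sigma(\Theta)=\sum_j\mathsf I(\eta_j;Y\mid\eta_{<j})$. Fix $j$, and consider only rows $i\le j-b$. From $Y$ and $\eta_{<j}$, one can compute
\[
V_i:=\Theta_{ij}\eta_j+W_i\bmod1,\qquad W_i:=\sum_{j'>j}U_{ij'}\eta_{j'}+\sigma Z_i .
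\]
Put $a_i:=e(\Theta_{ij})-1$, $\mu^2:=\sum_i|a_i|^2$, and $S:=\sum_i\overline{a_i}\,e(V_i)$. Then $\mu^2\ge16\sum_i\|\Theta_{ij}\|^2$. Also $\mu=O(1)$, because all but at most one of these entries lie in a column of $U$. The pair $(\eta_j,S)$ is independent of $\eta_{<j}$, so it suffices to show that $\mathsf I(\eta_j;S)\ge c\mu^2$.

\emph{Mean.} Each row of $U$ has norm at most $1/4$. Hence
\[
\Ex\,e(W_i)=e^{-2\pi^2\sigma^2}\prod_{j'>j}\bigl(1-\tfrac12\sin^2\pi U_{ij'}\bigr)\in[c,1].
\]
It follows that $\Ex[S\mid\eta_j=1]-\Ex[S\mid\eta_j=0]=\sum_i|a_i|^2\,\Ex\,e(W_i)$ lies in $[c\mu^2,\mu^2]$.

\emph{Variance.} The squared gradient of $S$ in $Z$ is $O(\mu^2)$. Changing $\eta_{j'}$, for $j'>j$, changes $S$ by
\[
O\Bigl(\Bigl|\sum_i\overline{a_i}\,e(V_i)U_{ij'}\Bigr|+\sum_i|a_i|U_{ij'}^2\Bigr).
\]
The matrix $(U_{ij'}^2)$ has row and column sums at most $1/16$, so its operator norm is at most $1/16$. Together with $\|U\|_{\rm op}\le1/4$, this shows that the squares of these changes sum to $O(\mu^2)$. Tensorization and the Gaussian Poincar\'e inequality give $\operatorname{Var}(S\mid\eta_j)=O(\mu^2)$.

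\emph{Information.} Let $p_0,p_1$ be the densities of $S$ given $\eta_j=0,1$, relative to the law of $S$. Put $H^2:=\int(\sqrt{p_1}-\sqrt{p_0})^2$ and $S_0:=\Ex[S\mid\eta_j=0]$. By Cauchy--Schwarz,
\[
c\mu^2\le\Bigl|\int(S-S_0)(p_1-p_0)\Bigr|\le H\Bigl(2\int|S-S_0|^2(p_0+p_1)\Bigr)^{1/2}=O(H\mu).
\]
Relative entropy is at least the squared Hellinger distance, and both values of $\eta_j$ have probability at least $1/8$. The triangle inequality therefore gives $\mathsf I(\eta_j;S)\ge H^2/16\ge c\mu^2$.
\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{BarvinokRudelson} Barvinok, A., Rudelson, M.: When a system of real quadratic equations has a solution. arXiv:2106.08119 (2021)
\bibitem{Bernasconi} Bernasconi, J.: Low autocorrelation binary sequences: statistical mechanics and configuration space analysis. J. Physique \textbf{48}, 559--567 (1987)
\bibitem{Birch} Birch, B.J.: Forms in many variables. Proc. R. Soc. Lond. A \textbf{265}, 245--263 (1962)
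\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{CruzSantos} Cruz-Santos, W.: On the support geometry and complexity of LABS. arXiv:2610.27329 (2026)
\bibitem{EKS} Eliahou, S., Kervaire, M., Saffari, B.: A new restriction on the lengths of Golay complementary sequences. J. Combin. Theory Ser. A \textbf{55}, 49--59 (1990)
\bibitem{FanYuanTu} Fan, P., Yuan, W., Tu, Y.: Z-complementary binary codes. IEEE Signal Process. Lett. \textbf{14}, 509--512 (2007)
\bibitem{FoucartRauhut} Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkh\"auser (2013)
\bibitem{Golay1972} Golay, M.J.E.: A class of finite binary sequences with alternate autocorrelation values equal to zero. IEEE Trans. Inform. Theory \textbf{18}, 449--450 (1972)
\bibitem{Golay1982} Golay, M.J.E.: The merit factor of long low autocorrelation binary sequences. IEEE Trans. Inform. Theory \textbf{28}, 543--549 (1982)
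\bibitem{GRW} Golovnev, A., Regev, O., Weinstein, O.: The minrank of random graphs. arXiv:1607.04842 (2016)
\bibitem{GowersWolf} Gowers, W.T., Wolf, J.: Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$. Geom. Funct. Anal. \textbf{21}, 36--69 (2011)
\bibitem{GuZhouWangFan} Gu, Z., Zhou, Z., Wang, Q., Fan, P.: New construction of optimal Type-II binary Z-complementary pairs. arXiv:2004.05351 (2020)
\bibitem{KatzRamirez} Katz, D.J., Ramirez, M.E.: Limiting moments of autocorrelation demerit factors of binary sequences. arXiv:2307.14566 (2023)
\bibitem{KLP} Kuperberg, G., Lovett, S., Peled, R.: Probabilistic existence of regular combinatorial structures. Geom. Funct. Anal. \textbf{27}, 919--972 (2017)
\bibitem{OpenAI} OpenAI: The circulant Hadamard conjecture. Preprint, github.com/openai/math (2026)
\bibitem{RudelsonVershynin} Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. \textbf{61}, 1025--1045 (2008)
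\bibitem{RydinMyerson} Rydin Myerson, S.L.: Quadratic forms and systems of forms in many variables. Invent. Math. \textbf{213}, 205--235 (2018)
\bibitem{Schmidt} Schmidt, K.-U.: The peak sidelobe level of random binary sequences. arXiv:1105.5178 (2011)
\bibitem{TurynStorer} Turyn, R., Storer, J.: On binary sequences. Proc. Amer. Math. Soc. \textbf{12}, 394--399 (1961)
\end{thebibliography}

\end{document}
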